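\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Vb}{\overline V}
\newcommand{\Qb}{\overline Q}
\newcommand{\tb}{\overline\theta}
\newcommand{\that}{\widehat\theta}
\newcommand{\alg}{\textsc{opt-rlsvi}}
\newcommand{\Regret}{\textsc{Regret}}

\title{A Short Proof of the Frequentist Regret Bound for\\
Randomized Least-Squares Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the $\Ot(d^2H^2\sqrt T)$ regret bound of \citet{zanette} for
randomized least-squares value iteration in approximately low-rank Markov
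decision processes. We give a short proof of their general bound, for the same
algorithm and tuning. It rests on one inequality for the regret of an episode,
which we use twice. Because regret is nonnegative, the inequality bounds the
uncertainty of the optimal policy by the expected uncertainty of the executed
policy. Averaging it then bounds the regret. We also correct the
misspecification terms in the specialized form of their bound, and show by an
example that the printed terms do not hold.
\end{abstract}

\section{Introduction}

A reinforcement learning agent can explore by adding noise to its value
estimates and acting greedily. Randomized least-squares value iteration
(RLSVI) does this with Gaussian perturbations of a linear regression
\citep{osband}. Such methods are harder to analyze in the worst case than
optimistic ones, because the perturbed values often fall below the optimal
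value. For linear bandits, \citet{agrawal} and \citet{abeille} overcame this
by showing that a sample is optimistic with constant probability and charging
the other samples to the optimistic ones. \citet{russo} brought the method to
tabular RLSVI.

\citet{zanette} obtained the first such guarantee with function
approximation. Their algorithm, \alg, falls back on a default value wherever
the features are poorly explored. To control the pessimism of its estimates,
they introduce two more value functions, one driven by an independent copy of
the noise and one by the worst admissible noise. Later analyses reuse this
lower envelope \citep{xiong} or their recursion for the probability of
optimism \citep{wu}. Optimism can also be enforced by maximizing over several
samples \citep{ishfaq}, but that changes the algorithm.

In this paper we analyze \alg\ using only the value function it actually
computes. We show that, outside a rare event, the regret $\Delta$ of an
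episode satisfies
\begin{equation}\label{eq:intro}
0\le \Delta\le W+\tau-Z,\qquad Z\sim\mathcal N(0,\tau^2).
\end{equation}
Here $W$ is the uncertainty along the executed policy, whose sum over episodes
is easy to control. The number $\tau$ is the uncertainty along the optimal
policy, which the agent may never execute. However, \eqref{eq:intro} forces
$W\ge\tau$ whenever $Z\ge2\tau$, so $\tau=O(\E W)$. Taking expectations
in \eqref{eq:intro} then gives $\E\Delta=O(\E W)$. The remaining work is a
confidence bound for the regression and a single martingale inequality for the
sum over episodes.

\section{Preliminaries}

We work with a Markov decision process (MDP) of horizon $H$, with rewards
$r_t(s,a)\in[0,1]$ and transition kernels $\mathbb P_t(\cdot\mid s,a)$ for
$t\in[H]$. The state and action spaces may be infinite. As in \citet{zanette},
measurable greedy policies and an optimal policy $\pi^\star$ are taken to
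exist. We write $V_t^\pi$ for the value of a policy,
$V_t^\star=V_t^{\pi^\star}$, and
$(\mathbb P_tf)(s,a)=\int f(s')\,\mathbb P_t(ds'\mid s,a)$. Also
$\|x\|_M=\sqrt{x^\top Mx}$, and $\Phi$ is the standard normal distribution
function.

\paragraph{The learning problem.}
There are $K$ episodes and $T=HK$ steps. Episode $k$ begins in a state
$s_{1k}$ that may depend arbitrarily on the past. The agent then chooses a
policy $\pi_k$ and observes a trajectory $(s_{tk},a_{tk},r_{tk})_{t}$. Put
\[
\Delta_k=(V_1^\star-V_1^{\pi_k})(s_{1k})\in[0,H],\qquad
\Regret(K)=\sum_{k=1}^K\Delta_k .
\]
Let $\mathcal F_k$ contain everything up to and including the choice of
$s_{1k}$, and let $\E_k$ and $\Pr_k$ denote conditioning on $\mathcal F_k$.

\paragraph{Low-rank MDPs.}
The agent knows feature maps $\phi_t(s,a)\in\R^d$, and we abbreviate
$\phi_{tk}=\phi_t(s_{tk},a_{tk})$.

\begin{assumption}[Approximately low-rank MDP]\label{asm}
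For every $t$ there are $\theta_t^r\in\R^d$ and an $\R^d$-valued function
$\psi_t$ on states such that, for all $(s,a)$,
\[
|r_t(s,a)-\phi_t(s,a)^\top\theta_t^r|\le\epsilon,\qquad
\|\mathbb P_t(\cdot\mid s,a)-\phi_t(s,a)^\top\psi_t(\cdot)\|_1\le\epsilon,
\]
and $\|\phi_t(s,a)\|_2\le L_\phi$, $\|\theta^r_t\|_2\le L_r$,
$\int\|\psi_t\|_2\le L_\psi$.
\end{assumption}

We take the upper bound $L_\phi$ to be at least $1$. This excludes no MDP, and
it is implicit in the regularization lemma of \citet{zanette}. For a function
$f$ on states, define
$\theta_t[f]=\theta_t^r+\int\psi_tf$ and
$m_t[f]=r_t+\mathbb P_tf-\phi_t^\top\theta_t[f]$. Directly from
Asm.~\ref{asm},
\begin{equation}\label{eq:backup}
\|f\|_\infty\le2H\quad\Longrightarrow\quad
\|\theta_t[f]\|_2\le L_r+2HL_\psi,\qquad \|m_t[f]\|_\infty\le3\epsilon H .
\end{equation}

\section{Algorithm}

We recall \alg\ with regularization $\lambda=1$. Its design matrix and its
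regression estimate for a target $f$ are
\[
\Sigma_{tk}=I+\sum_{i<k}\phi_{ti}\phi_{ti}^\top,\qquad
\that_{tk}[f]=\Sigma_{tk}^{-1}\sum_{i<k}\phi_{ti}\big(r_{ti}+f(s_{t+1,i})\big).
\]

\paragraph{Noise scale and cutoffs.}
Given $\delta\in(0,1)$, let $\delta'=\delta/(16HK)$ and
$L=L_\phi\max(1,L_\psi)\max(1,L_r)$. Set
\begin{equation}\label{eq:tuning}
\begin{gathered}
R_k=c_1Hd\sqrt{\log(HdkL/\delta')}+L_\phi(3HL_\psi+L_r)+4\epsilon H\sqrt{dk},\\
\sigma_k=\sqrt H R_k,\qquad
\Gamma_k=c_2\sigma_k\sqrt{d\log(d/\delta')},\qquad
\alpha_{U,k}=\frac1{4\Gamma_k},\qquad
\alpha_{L,k}=\frac1{8\Gamma_k}.
\end{gathered}
\end{equation}
This is the tuning of \citet{zanette}, who write $\sqrt{\nu_k(\delta')}$ for
$R_k$ and $\sqrt{\gamma_k(\delta')}$ for $\Gamma_k$ and leave the absolute
constants unspecified. Any $c_1,c_2\ge2$ with
$c_1\ge9\sqrt{5+\log(c_1c_2)}$ will do, for example $c_1=30$ and $c_2=2$.
Note that $1\le R_k\le\Gamma_k$ and that both increase with $k$.

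\paragraph{Default value.}
Let $B_t=H-t+1$ and $\omega(x)=\min\{1,\max\{0,2-x\}\}$.

\begin{definition}[Algorithm $Q$ function]\label{def:Q}
Given $\tb_{tk}\in\R^d$, define the following functions of $(s,a)$:
\[
u_{tk}=\|\phi_t\|_{\Sigma_{tk}^{-1}},\qquad
w_{tk}=\omega(u_{tk}/\alpha_{L,k}),\qquad
\Qb_{tk}=w_{tk}\,\phi_t^\top\tb_{tk}+(1-w_{tk})B_t .
\]
Let $\Vb_{tk}(s)=\max_a\Qb_{tk}(s,a)$ and $\Vb_{H+1,k}=0$.
\end{definition}

The weight $w_{tk}$ is $1$ where $u_{tk}\le\alpha_{L,k}$ and $0$ where
$u_{tk}\ge\alpha_{U,k}$. It does not depend on the noise drawn in episode
$k$.\footnote{This is the continuous interpolation given in the appendix of
\citet{zanette}. The display in their main text interchanges the two weights,
although it too is described as continuous.}

\begin{algorithm}[ht]
\caption{\alg\ \citep{zanette}}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Observe $s_{1k}$. Draw independent
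$\xi_{tk}\sim\mathcal N(0,\sigma_k^2\Sigma_{tk}^{-1})$ for $t\in[H]$.
\STATE For $t=H,\dots,1$, set $\tb_{tk}=\that_{tk}[\Vb_{t+1,k}]+\xi_{tk}$ and
form $\Qb_{tk},\Vb_{tk}$ by Def.~\ref{def:Q}.
\STATE Run a policy $\pi_k$ that is greedy for $\Qb_{1k},\dots,\Qb_{Hk}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Result}

\begin{theorem}\label{thm}
Fix $K$ and $\delta\in(0,1)$. Under Asm.~\ref{asm} and the
tuning \eqref{eq:tuning}, with probability at least $1-\delta$, \alg\ satisfies
\begin{equation}\label{eq:general}
\Regret(K)=\Ot\Big(\sigma_KdH\sqrt K+\frac{H^2d}{\alpha_{L,K}^2}
+\epsilon H^2K\Big).
\end{equation}
In particular, if $L_\phi=\Ot(1)$ and $L_r,L_\psi=\Ot(d)$, then
\begin{equation}\label{eq:special}
\Regret(K)=\Ot\big(H^2d^2\sqrt T+H^5d^4+\epsilon(dH)^{3/2}T
+\epsilon^2d^3H^4T\big).
\end{equation}
\end{theorem}

Eqn.~\eqref{eq:general} is the general bound in Theorem~1 of \citet{zanette}.
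They print its specialization as
\begin{equation}\label{eq:printed}
\Ot\big(H^2d^2\sqrt T+H^5d^4+\epsilon dH(1+\epsilon dH^2)T\big).
\end{equation}
This agrees with \eqref{eq:special} when $\epsilon\le\sqrt{d/K}$, and in
particular for exactly low-rank MDPs. We do not prove \eqref{eq:printed} for
all $\epsilon$, because it is false (Prop.~\ref{prop:counter}). The
discrepancy is a substitution slip: their corollary takes the $\epsilon$-part
of $\Gamma_K$ to be $\Ot(\epsilon\sqrt{dHT})$, whereas the definition gives
$\Ot(\epsilon dH\sqrt T)$. Our proof also allows $3\epsilon H\sqrt k$ in place
of $4\epsilon H\sqrt{dk}$ in \eqref{eq:tuning}. With that change the last two
terms of \eqref{eq:special} become $\epsilon dH^{3/2}T+\epsilon^2d^2H^4T$,
which restores the printed powers of $d$.

\paragraph{Comparison with \citet{zanette}.}
We keep three of their ingredients: a covering argument in the manner of
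\citet{jin}, a backward induction for boundedness, and the projection of the
noise on weighted features of $\pi^\star$. We do not split the regret into
estimation and pessimism. This removes the independent copy of the noise, the
minimization over noise vectors, and the two resulting value functions with
their good events. One martingale replaces three. We also treat $w_{tk}$ as a
discount factor, so the linear, interpolated and default regions are handled
together. That viewpoint comes from \textsc{R-max} \citep{brafman} and is
close to the contracted MDPs of \citet{cassel} and the augmented MDPs of
\citet{moulin}.

\paragraph{Comparison with \citet{agrawal}, \citet{abeille} and \citet{russo}.}
Like these authors, we use a Gaussian event of constant probability to bound a
quantity fixed by the history by an expectation under the algorithm. Relating
the optimal arm to the widths of played arms goes back to the first of these
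papers. Their arguments pass through an intermediate object, either an
unsaturated arm or an optimistic second sample. Ours compares $\pi_k$ with
$\pi^\star$ directly, and $\Delta_k\ge0$ takes the place of that object.

\paragraph{Comparison with recent bandit analyses.}
\citet{perneczky} control pessimism by combining the probability of optimism
with the Gaussian Poincar\'e inequality. \citet{kitamura} obtain a simple
analysis by taking the absolute value of the perturbation. \citet{gopalan} also
exploits the nonnegativity of gaps, together with convexity, for samplers
whose mean is frozen in stages. These results concern bandits, and the last
two modify the sampling rule.

\section{Proof}

The proof has four steps: 1) a deterministic inequality for $\Delta_k$ in
terms of Bellman residuals; 2) a bound on the residuals; 3) the two uses of
\eqref{eq:intro}; 4) summation over episodes. If $\epsilon>1/(6H)$ then
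$\Regret(K)\le HK\le6\epsilon H^2K$, so we assume $\epsilon\le1/(6H)$.

In the first three steps we fix $k$ and usually drop it from subscripts. The
symbol $\E^\pi$ averages over a trajectory of $\pi$ in the true MDP started at
$s_{1k}$, with the data and the noise $\xi=(\xi_t)_t$ held fixed. Along a
trajectory, a function indexed by $t$ is evaluated at $(s_t,a_t)$.

\subsection{One-Step Analysis}

Define the residual $e_t$, and two quantities along a trajectory, by
\[
e_t=\phi_t^\top\tb_t-r_t-\mathbb P_t\Vb_{t+1},\qquad
p_t=w_1\cdots w_t,\qquad
S=\sum_{t=1}^H\big[p_te_t+(1-p_t)(1-r_t)\big].
\]

\begin{lemma}[Basic inequality]\label{lem:basic}
For every realization of the data and the noise,
$\Delta_k\le\E^{\pi_k}S-\E^{\pi^\star}S$.
\end{lemma}

\begin{proof}
Since $B_t=1+B_{t+1}$, Def.~\ref{def:Q} gives
\[
B_t-\Qb_t=w_t\big[1-r_t-e_t+\mathbb P_t(B_{t+1}-\Vb_{t+1})\big].
\]
Moreover $B_t-\Vb_t(s)\le B_t-\Qb_t(s,a)$, with equality for a greedy action.
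As $w_t\ge0$ and $B_{H+1}=\Vb_{H+1}=0$, unrolling along any policy $\pi$ yields
\[
H-\Vb_1(s_{1k})\le\E^\pi\sum_{t=1}^Hp_t(1-r_t-e_t)
=H-V_1^\pi(s_{1k})-\E^\pi S,
\]
with equality for $\pi=\pi_k$. Compare $\pi=\pi_k$ with $\pi=\pi^\star$.
\end{proof}

\subsection{High Probability Bounds on the Residuals}

Let $\mathcal G_k$ be the event that $\|\xi_t\|_{\Sigma_t}\le\Gamma$ for all
$t$. Given $\mathcal F_k$, the $dH$ coordinates of the vectors
$\Sigma_t^{1/2}\xi_t/\sigma$ are standard normal. If $\mathcal G_k$ fails, one
of them exceeds $2\sqrt{\log(d/\delta')}$ in absolute value. Hence
\begin{equation}\label{eq:G}
\Pr\nolimits_k(\mathcal G_k^c)\le2dH(\delta'/d)^2\le\frac1{128K}.
\end{equation}

For the regression error we need a deterministic class of targets. Put
$D=8\Gamma+3H\sqrt k$ and $\mathcal V_{H+1}=\{0\}$. For $t\le H$, let
$\mathcal V_t$ consist of those functions
\begin{equation}\label{eq:class}
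f(s)=\sup_a\Big\{B_t+\omega\big(\|A\phi_t(s,a)\|_2\big)
\big(\phi_t(s,a)^\top\theta-B_t\big)\Big\}
\end{equation}
for which $\|f\|_\infty\le2H$ and all entries of $\theta\in\R^d$ and
$A\in\R^{d\times d}$ lie in $[-D,D]$. The next lemma is proved in
App.~\ref{app:conc} by a union bound over a grid.

\begin{lemma}[Regression]\label{lem:reg}
There is an event $\mathcal E_k\in\mathcal F_k$ of probability at least
$1-H\delta'$ on which $\|\that_t[f]-\theta_t[f]\|_{\Sigma_t}\le R$ for all
$t\in[H]$ and $f\in\mathcal V_{t+1}$.
\end{lemma}

\begin{lemma}[Residuals]\label{lem:res}
Let $\eta_t=\that_t[\Vb_{t+1}]-\theta_t[\Vb_{t+1}]$. On
$\mathcal E_k\cap\mathcal G_k$, for all $t$ and at every $(s,a)$,
\begin{equation}\label{eq:res}
\|\eta_t\|_{\Sigma_t}\le R,\qquad
|e_t-\phi_t^\top(\xi_t+\eta_t)|\le3\epsilon H,\qquad
|e_t|\le2\Gamma u_t+3\epsilon H .
\end{equation}
\end{lemma}

\begin{proof}
We show by backward induction that $\Vb_t\in\mathcal V_t$ and
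$\|\Vb_t\|_\infty\le2B_t$. This is clear for $t=H+1$. Suppose it holds for
$t+1$. Then the three claims in \eqref{eq:res} hold for $t$: the first by
Lem.~\ref{lem:reg}, the second by \eqref{eq:backup}, and the third by
Cauchy--Schwarz and $R\le\Gamma$.

Wherever $w_t>0$ we have $u_t<\alpha_U$, so $|e_t|\le\frac12+\frac12$ and
$|\phi_t^\top\tb_t|=|r_t+\mathbb P_t\Vb_{t+1}+e_t|\le2B_t$. Therefore
$|\Qb_t|\le2B_t$ everywhere. Finally, $\Vb_t$ has the form \eqref{eq:class}
with $A=8\Gamma\Sigma_t^{-1/2}$ and $\theta=\tb_t$. Their entries lie in
$[-D,D]$, because $\Sigma_t\succeq I$ and
$\|\tb_t\|_{\Sigma_t}\le3H\sqrt k+\Gamma$ by Lem.~\ref{lem:proj}.
\end{proof}

\subsection{The Uncertainty of the Optimal Policy}

We measure the uncertainty of a trajectory by
\[
X=H\,\mathbf 1\Big\{\max_tu_t>\alpha_L\Big\}
+2\Gamma\sum_{t=1}^H\min\{u_t,\alpha_U\}+6\epsilon H^2\in[0,3H].
\]
Let $X_k$ be its value on the trajectory observed in episode $k$.

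\begin{lemma}[One episode]\label{lem:episode}
On $\mathcal E_k$ we have $\E_k\Delta_k\le71\,\E_kX_k+H/K$.
\end{lemma}

\begin{proof}
Condition on a history in $\mathcal E_k$. Let $W=\E^{\pi_k}X$, a nonnegative
function of $\xi$ with $\E_kW=\E_kX_k$. Define
\[
\phi_t^\star=\E^{\pi^\star}[p_t\phi_t],\qquad
Z=\sum_t(\phi_t^\star)^\top\xi_t,\qquad
\tau^2=\sigma^2\sum_t\|\phi_t^\star\|_{\Sigma_t^{-1}}^2 .
\]
The weights $p_t$ do not depend on $\xi$. So $\phi^\star_t$ and $\tau\ge0$ are
fixed, and $Z\sim\mathcal N(0,\tau^2)$.

Suppose $\mathcal G_k$ holds. We have $p_t=0$ if $u_t\ge\alpha_U$, and
$p_1=\dots=p_H=1$ if $\max_tu_t\le\alpha_L$. Thus \eqref{eq:res} gives
$S\le X-3\epsilon H^2$ on every trajectory. For the optimal policy we drop the
nonnegative terms $(1-p_t)(1-r_t)$ and use \eqref{eq:res} again:
\[
\E^{\pi^\star}S+3\epsilon H^2\ge\sum_t(\phi_t^\star)^\top(\xi_t+\eta_t)
\ge Z-R\sum_t\|\phi_t^\star\|_{\Sigma_t^{-1}}\ge Z-\tau .
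\]
The last step is Cauchy--Schwarz with $\sigma=\sqrt HR$. By
Lem.~\ref{lem:basic},
\begin{equation}\label{eq:key}
0\le\Delta_k\le W+\tau-Z\qquad\text{on }\mathcal G_k .
\end{equation}

\emph{First use.} On $\mathcal G_k\cap\{Z\ge2\tau\}$, \eqref{eq:key} gives
$W\ge\tau$. By \eqref{eq:G} this event has probability at least
$\Phi(-2)-1/128>1/70$. Hence $\tau\le70\,\E_kW$.

\emph{Second use.} The event $\mathcal G_k$ is invariant under
$\xi\mapsto-\xi$, so $\E_k[Z\mathbf 1_{\mathcal G_k}]=0$. Integrating
\eqref{eq:key} over $\mathcal G_k$ and using $\Delta_k\le H$ elsewhere,
\[
\E_k\Delta_k\le\E_kW+\tau+H\Pr\nolimits_k(\mathcal G_k^c)
\le71\,\E_kW+H/K.\qedhere
\]
\end{proof}

\subsection{High Probability Regret Bound}

\begin{proof}[Proof of Thm.~\ref{thm}]
The variable $Y_k=\Delta_k-71X_k$ is $\mathcal F_{k+1}$-measurable and always
lies in $[-213H,H]$. With probability at least $1-\delta/16$ all the events
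$\mathcal E_k$ hold, and then $\sum_k\E_kY_k\le H$ by Lem.~\ref{lem:episode}.
Applying Lem.~\ref{lem:azuma} with $q=\delta/2$, we get with probability at
least $1-\delta$
\[
\Regret(K)\le71\sum_{k=1}^KX_k+H+152H\sqrt{K\log(2/\delta)} .
\]
Let $\iota=\log(1+KL_\phi^2)$ and
$v_{tk}=\min\{1,\|\phi_{tk}\|_{\Sigma_{tk}^{-1}}\}$. By
Lem.~\ref{lem:potential}, $\sum_kv_{tk}^2\le2d\iota$ for each $t$. The cutoffs
are less than $1$ and decrease with $k$, so by Cauchy--Schwarz
\[
\sum_kX_k\le\sum_{t,k}\Big(\frac{Hv_{tk}^2}{\alpha_{L,K}^2}
+2\Gamma_Kv_{tk}\Big)+6\epsilon H^2K
\le\frac{2H^2d\iota}{\alpha_{L,K}^2}+2\Gamma_KH\sqrt{2d\iota K}
+6\epsilon H^2K .
\]
Since $\Gamma_K=\Ot(\sigma_K\sqrt d)$, this proves \eqref{eq:general}. For
\eqref{eq:special}, substitute
$\sigma_K=\Ot(H^{3/2}d+\epsilon H\sqrt{dT})$ and
$\alpha_{L,K}^{-2}=\Ot(d\sigma_K^2)$.
\end{proof}

Applying Lem.~\ref{lem:azuma} to each prefix with $q=\delta/(2K)$ gives the
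corresponding bounds on $\Regret(n)$ for all $n\le K$ simultaneously.

\section{Concluding Remarks}

The regret of \alg\ can be bounded without a separate analysis of pessimism.
The reason is that no policy is better than $\pi^\star$: when the noise
substantially overvalues $\pi^\star$, the greedy policy is overvalued at least
as much, and so it must itself be uncertain. This step needs only a norm bound
on the regression errors $\eta_t$, which may depend on the noise in any way.
It does not reduce the factor $\sqrt{dH}$ that separates this bound from that
of the optimistic algorithm of \citet{jin}.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Abeille and Lazaric(2017)]{abeille}
M.~Abeille and A.~Lazaric.
Linear Thompson sampling revisited. \emph{AISTATS}, 2017.

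\bibitem[Agrawal and Goyal(2013)]{agrawal}
S.~Agrawal and N.~Goyal.
Thompson sampling for contextual bandits with linear payoffs.
\emph{ICML}, 2013.

\bibitem[Brafman and Tennenholtz(2002)]{brafman}
R.~Brafman and M.~Tennenholtz.
R-max: a general polynomial time algorithm for near-optimal reinforcement
learning. \emph{JMLR}, 3:213--231, 2002.

\bibitem[Cassel and Rosenberg(2024)]{cassel}
A.~Cassel and A.~Rosenberg.
Warm-up free policy optimization: improved regret in linear Markov decision
processes. arXiv:2407.03065, 2024.

\bibitem[Gopalan(2026)]{gopalan}
A.~Gopalan.
Efficient randomized sampling for linear bandits with optimal minimax regret.
arXiv:2612.40460.

\bibitem[Ishfaq et~al.(2021)]{ishfaq}
H.~Ishfaq, Q.~Cui, V.~Nguyen, A.~Ayoub, Z.~Yang, Z.~Wang, D.~Precup and
L.~Yang. Randomized exploration in reinforcement learning with general value
function approximation. \emph{ICML}, 2021.

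\bibitem[Jin et~al.(2020)]{jin}
C.~Jin, Z.~Yang, Z.~Wang and M.~I. Jordan.
Provably efficient reinforcement learning with linear function approximation.
\emph{COLT}, 2020.

\bibitem[Kitamura et~al.(2026)]{kitamura}
T.~Kitamura, S.~Liu and C.~Szepesv\'ari.
Randomized exploration for linear bandits via absolute perturbations.
arXiv:2606.28616, 2026.

\bibitem[Moulin et~al.(2025)]{moulin}
A.~Moulin, G.~Neu and L.~Viano.
Optimistically optimistic exploration for provably efficient infinite-horizon
reinforcement and imitation learning. arXiv:2502.13900, 2025.

\bibitem[Osband et~al.(2016)]{osband}
I.~Osband, B.~Van Roy and Z.~Wen.
Generalization and exploration via randomized value functions.
\emph{ICML}, 2016.

\bibitem[Perneczky et~al.(2026)]{perneczky}
T.~Perneczky, M.~Abeille and D.~Janz.
Variance-sensitive Thompson sampling for generalised linear bandits,
revisited. arXiv:2606.00431, 2026.

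\bibitem[Russo(2019)]{russo}
D.~Russo.
Worst-case regret bounds for exploration via randomized value functions.
\emph{NeurIPS}, 2019.

\bibitem[Wu and Sun(2023)]{wu}
R.~Wu and W.~Sun.
Making RL with preference-based feedback efficient via randomization.
arXiv:2310.14554, 2023.

\bibitem[Xiong et~al.(2021)]{xiong}
Z.~Xiong, R.~Shen, Q.~Cui, M.~Fazel and S.~S. Du.
Near-optimal randomized exploration for tabular Markov decision processes.
arXiv:2102.09703, 2021.

\bibitem[Zanette et~al.(2020a)]{zanette}
A.~Zanette, D.~Brandfonbrener, E.~Brunskill, M.~Pirotta and A.~Lazaric.
Frequentist regret bounds for randomized least-squares value iteration.
\emph{AISTATS}, 2020. arXiv:1911.00567.

\bibitem[Zanette et~al.(2020b)]{zanetteb}
A.~Zanette, A.~Lazaric, M.~Kochenderfer and E.~Brunskill.
Learning near optimal policies with low inherent Bellman error.
\emph{ICML}, 2020.

\end{thebibliography}

\appendix

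\section{Concentration}\label{app:conc}

\begin{proof}[Proof of Lem.~\ref{lem:reg}]
Fix $t$. For $f\in\mathcal V_{t+1}$ let
$M(f)=\sum_{i<k}\phi_{ti}\big(f(s_{t+1,i})-\mathbb P_tf(s_{ti},a_{ti})\big)$.
Expanding the definitions,
\[
\Sigma_t\big(\that_t[f]-\theta_t[f]\big)
=M(f)+\sum_{i<k}\phi_{ti}\,m_t[f](s_{ti},a_{ti})-\theta_t[f].
\]
By \eqref{eq:backup}, Lem.~\ref{lem:proj} and $\Sigma_t\succeq I$,
\begin{equation}\label{eq:three}
\|\that_t[f]-\theta_t[f]\|_{\Sigma_t}
\le\|M(f)\|_{\Sigma_t^{-1}}+3\epsilon H\sqrt k+L_r+2HL_\psi .
\end{equation}

\emph{A net.} The function $\omega$ is $1$-Lipschitz with values in $[0,1]$.
Moving each entry of $(\theta,A)$ by at most $h$ within $[-D,D]$ therefore
changes \eqref{eq:class} by at most
\[
hdL_\phi(\sqrt d\,DL_\phi+H)+h\sqrt d\,L_\phi\le3hd^2L_\phi^2D .
\]
Cut the parameter cube into equal cells of side at most
$h=1/(3d^2L_\phi^2Dk)$, using
$\lceil2D/h\rceil^{d^2+d}\le(3dL_\phi Dk)^{4d^2}=:N$ cells. From each cell
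that contains the parameters of a member of $\mathcal V_{t+1}$, pick one such
member. This gives a deterministic $(1/k)$-net of $\mathcal V_{t+1}$ in the
supremum norm. For $t=H$ the net is $\{0\}$.

\emph{A union bound.} Let $\Lambda=\log(3dL_\phi Dk/\delta')\ge1$. For a fixed
$f$ in the net, the scalar multiplying $\phi_{ti}$ in $M(f)$ is centered and
$2H$-sub-Gaussian given the history up to $(s_{ti},a_{ti})$, by Hoeffding's
lemma. By Lem.~\ref{lem:self} with $q=\delta'/N$, with probability at least
$1-\delta'$ every $f$ in the net satisfies
\[
\|M(f)\|_{\Sigma_t^{-1}}^2\le4H^2(2d\Lambda+8d^2\Lambda)\le40H^2d^2\Lambda .
\]
Let $\mathcal E_k$ be the event that this holds for all $t\in[H]$. By
Lem.~\ref{lem:proj}, replacing $f$ by a function within distance $1/k$ changes
$\|M(f)\|_{\Sigma_t^{-1}}$ by at most $2$. So on $\mathcal E_k$ we have
$\|M(f)\|_{\Sigma_t^{-1}}\le9Hd\sqrt\Lambda$ for all $f\in\mathcal V_{t+1}$.

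\emph{The logarithm.} Put $z=HdkL/\delta'\ge16HdkL$. From \eqref{eq:tuning}
and $\epsilon\le1$ we get $R\le c_1z^2/8$ and $\Gamma\le c_2Rz/4$, hence
$D\le c_1c_2z^3$. Thus
\[
\Lambda\le\log(c_1c_2z^5)\le\big(5+\log(c_1c_2)\big)\log z\le(c_1/9)^2\log z .
\]
Since $L_\phi\ge1$, the right side of \eqref{eq:three} is at most $R$.
\end{proof}

\section{The Misspecification Terms}

This section is not used in the proof of Thm.~\ref{thm}.

\begin{proposition}\label{prop:counter}
Fix $\delta=1/10$ and the constants $c_1,c_2$. There are MDPs satisfying
Asm.~\ref{asm} with $H=L_\phi=L_r=1$, $L_\psi=\sqrt d$ and
$\epsilon=d^{-5/4}$ on which, for $K=d^6$ and $d\to\infty$, \alg\ with the
tuning \eqref{eq:tuning} has regret at least $(1/2-o(1))K$ with probability at
least $127/128$. For these parameters \eqref{eq:printed} is
$\Ot(d^{-1/4}K)=o(K)$.
\end{proposition}

\begin{proof}
Take one state and $d$ actions whose features are the standard basis vectors.
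Action $1$ has reward $1/2$ and the others have reward $0$.
Asm.~\ref{asm} holds with $\theta^r=(1/2,0,\dots,0)$ and $\psi=(1,\dots,1)$.
Put $n_k=\alpha_{U,k}^{-2}=16\Gamma_k^2$. By \eqref{eq:tuning},
\[
n_k\ge d(1+\epsilon^2dk)\ge1+k/d,\qquad
n_K=\Ot(d^3+K/\sqrt d)=o(K).
\]
An action played $j$ times before episode $k$ has $u=(1+j)^{-1/2}$, so its
weight is zero exactly when $1+j\le n_k$. The least played action has
$j\le k/d$. Hence in every episode some action has $\Qb=1$.

By \eqref{eq:G}, all the events $\mathcal G_k$ hold with probability at least
$127/128$. Suppose they do, and suppose action $1$ has $1+j>n_k$. Then its
weight is positive and its linear value is at most
$1/2+\Gamma_k\alpha_{U,k}=3/4$. It therefore has $\Qb<1$ and is not played. So
action $1$ is played at most $n_K$ times, and the regret is at least
$(K-n_K)/2$.
\end{proof}

Here $\epsilon$ is only an upper bound on the misspecification, as
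Asm.~\ref{asm} permits. Adding a copy of action $2$ with reward $2\epsilon$
makes it the exact level and leaves the conclusion unchanged.

\section{Technical Lemmas}

Below, $\phi_1,\phi_2,\ldots\in\R^d$ have norm at most $L_\phi$,
$\Sigma_k=I+\sum_{i<k}\phi_i\phi_i^\top$, and $q\in(0,1)$.

\begin{lemma}[Self-normalized bound; {\citealp[Thm.~1 and Lem.~10]{abbasi}}]
\label{lem:self}
Let $(\mathcal H_i)$ be a filtration. Suppose $\phi_i$ is
$\mathcal H_{i-1}$-measurable, $y_i$ is $\mathcal H_i$-measurable, and
$\E[e^{xy_i}\mid\mathcal H_{i-1}]\le e^{b^2x^2/2}$ for all real $x$. Then for
each $k$, with probability at least $1-q$,
\[
\Big\|\sum_{i<k}\phi_iy_i\Big\|_{\Sigma_k^{-1}}^2
\le b^2\big(d\log(1+kL_\phi^2)+2\log(1/q)\big).
\]
\end{lemma}

\begin{lemma}[Elliptical potential; {\citealp[Lem.~11]{abbasi}}]
\label{lem:potential}
$\sum_{k\le K}\min\{1,\|\phi_k\|^2_{\Sigma_k^{-1}}\}\le2d\log(1+KL_\phi^2)$.
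\end{lemma}

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
If each $Y_k$ is $\mathcal F_{k+1}$-measurable and lies in a fixed interval of
length $\ell$, then with probability at least $1-q$,
$\sum_{k\le K}(Y_k-\E[Y_k\mid\mathcal F_k])\le\ell\sqrt{K\log(1/q)/2}$.
\end{lemma}

The last inequality is elementary. \citet{zanetteb} used it to control
misspecification in the same way as in \eqref{eq:three}.

\begin{lemma}[Projection]\label{lem:proj}
For every $y\in\R^{k-1}$,
$\|\sum_{i<k}\phi_iy_i\|_{\Sigma_k^{-1}}\le\|y\|_2$.
\end{lemma}

\begin{proof}
For any $x\in\R^d$,
$x^\top\sum_i\phi_iy_i\le\|y\|_2\big(\sum_i(x^\top\phi_i)^2\big)^{1/2}
\le\|y\|_2\|x\|_{\Sigma_k}$. Maximize over $\|x\|_{\Sigma_k}=1$.
\end{proof}

\end{document}
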